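# Robust scoring rules by clipping: a short proof for binary states

Claude

*Autonomous unpublished manuscript*

## Abstract

A scoring rule is robust if it makes the subject strictly prefer both to acquire no information and to report truthfully. Tsakas (2018) showed that such a rule exists on a binary state space whenever attention costs are normalized, positive for informative strategies, and dynamically consistent. We give a short, self-contained proof under exactly these assumptions. The rule is explicit: clip the report to $[1/n,1-1/n]$, charge the tangent to the cost of learning the state at the clipped report, and sum over $n\geq 2$ with weights $2^{-n}$. A single comparison of tangent lines then yields both incentive properties. We also show, using a cost that is discontinuous at the boundary, that the same axioms do not suffice with three states.

KEYWORDS: Belief elicitation, proper scoring rules, rational inattention, clipping.

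JEL CODES: D81, D82, D83.

## 1. Introduction

Paying a subject for an accurate forecast gives him a reason to tell the truth. It also gives him a reason to learn more before answering, and if he does, the belief he reports is no longer the one the experimenter set out to measure. *Can a mechanism make honesty worthwhile without making learning worthwhile?*

Tsakas (2018, Theorem 1) answers affirmatively for a binary state space, under three axioms on attention costs, and calls such mechanisms *robust scoring rules*.¹ His starting point is that the cost $K(\mu)$ of learning the state is strictly concave in the prior $\mu$. A natural rule therefore charges the subject a fraction of the tangent to $K$ at his report. The difficulty lies at the reports $0$ and $1$. There $K$ may have infinite slope, as entropy does, or may even jump, whereas payments must be finite.

The original proof resolves this by building a new convex function. It removes the jumps at the boundary, selects an extended-real-valued derivative, and uses absolute continuity to represent the function as a Lebesgue integral. It then composes the derivative with a bounded, strictly increasing Lipschitz map and integrates back. After verifying strict convexity, subdifferentiability and convexity of the remainder, it obtains payments from the characterization of proper scoring rules due to McCarthy (1956) and Savage (1971).

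We keep Tsakas's starting point and replace this whole construction. Leaving $K$ untouched, we move the *report* away from the boundary, so that only interior tangents are ever used. The payments are given by one formula, and both incentive properties follow from one observation: a line that is negative at one point and positive at a second stays positive beyond the second. Nothing is differentiated or reconstructed from its derivative, no characterization theorem is invoked, and the behavior of $K$ at the boundary requires no case distinction. The construction rests only on the existence of supporting lines to a concave function at interior points.

Section 2 recalls the model. Section 3 states the theorem and explains the rule. Section 4 discusses the origins of the ingredients and the role of the binary state space. Complete proofs are in the Appendix.

¹ The journal version is Tsakas (2020). Our numbering and comparisons refer to the 2018 version; we have not compared the proofs in the two versions. We know of no proof by another author.

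## 2. Preliminaries

**Proper scoring rules.** The model is that of Tsakas (2018). Let $\Omega=\{\omega_0,\omega_1\}$, and identify a belief with the probability $\mu\in[0,1]$ that it assigns to $\omega_0$. A *scoring rule* $S:[0,1]\times\Omega\to\mathbb R$ pays a risk-neutral subject $S_r(\omega)$ for the report $r$ in state $\omega$. His expected payment

$$\mathbb E_\mu(S_r):=\mu S_r(\omega_0)+(1-\mu)S_r(\omega_1)$$

is affine in $\mu$. We write $\phi(\mu):=\mathbb E_\mu(S_\mu)$ for the expected payment from a truthful report. The rule is *proper* if $\phi(\mu)>\mathbb E_\mu(S_r)$ for all distinct $r,\mu\in[0,1]$.

**Costly attention.** An *attention strategy* at the prior $\mu$ is a distribution $\pi\in\Delta([0,1])$ of posteriors with mean $\mu$. The set of these strategies is $\Pi(\mu)$. It contains the point mass $\hat\mu$, which represents learning nothing, and we put $\hat\Pi(\mu):=\Pi(\mu)\setminus\{\hat\mu\}$. Note that $\hat\Pi(0)$ and $\hat\Pi(1)$ are empty. Costs are described by a function $C:\Delta([0,1])\to\mathbb R_+$.

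**Cost-benefit analysis.** Write $\langle f,\pi\rangle$ for the expectation of $f$ under $\pi$. Under a proper rule, the benefit and the net value of $\pi\in\Pi(\mu)$ are

$$B_\phi(\pi):=\langle\phi,\pi\rangle-\phi(\mu),\qquad V_\phi(\pi):=B_\phi(\pi)-C(\pi).$$

**Definition 1.** A proper scoring rule is *robust* if $V_\phi(\hat\mu)>V_\phi(\pi)$ for all $\mu\in[0,1]$ and all $\pi\in\hat\Pi(\mu)$. ◁

## 3. Main result

### 3.1. Axioms

We impose Tsakas's three axioms and nothing else.

$(C_1)$ NORMALIZATION: $C(\hat\mu)=0$ at every prior $\mu$.

$(C_2)$ ATTENTION IS COSTLY: $C(\pi)>0$ whenever $\pi\in\hat\Pi(\mu)$.

$(C_3)$ DYNAMIC CONSISTENCY: For every $\pi\in\Delta([0,1])$ and every measurable choice of continuation strategies $\sigma(\nu)\in\Pi(\nu)$, $\nu\in[0,1]$,

$$C(\mathbb E_\pi(\sigma))=C(\pi)+\mathbb E_\pi(C\circ\sigma).$$

Here $\mathbb E_\pi(\sigma)$ is the distribution of final posteriors when $\pi$ is followed by $\sigma$. Thus $(C_3)$ says that splitting an inquiry into two stages leaves its expected cost unchanged.

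### 3.2. Existence

**Theorem 1** (Tsakas, 2018). *Let $\Omega$ be binary and let $C$ satisfy $(C_1)$–$(C_3)$. Then a robust scoring rule exists.*

We describe the rule here and verify it in Appendix A.

SKETCH OF THE PROOF AND INTUITION. Let $K(\mu)$ be the cost of learning the state at the prior $\mu$. The axioms make $K$ strictly concave and give

$$C(\pi)=K(\mu)-\langle K,\pi\rangle\qquad\text{for all }\pi\in\Pi(\mu).\tag{1}$$

At each interior point $t\in(0,1)$, choose a tangent to $K$, i.e., an affine function $L_t$ such that

$$L_t(t)=K(t),\qquad L_t(\nu)>K(\nu)\quad\text{for all }\nu\in[0,1]\setminus\{t\}.\tag{2}$$

For $x\in[0,1]$ and an integer $n\ge2$, let $x_n$ be $x$ *clipped* to $[1/n,\,1-1/n]$, i.e., the point of this interval nearest to $x$. The rule is

$$S_r(\omega_0):=-\sum_{n\ge2}2^{-n}L_{r_n}(1),\qquad S_r(\omega_1):=-\sum_{n\ge2}2^{-n}L_{r_n}(0).\tag{3}$$

If the subject believes $\nu$ but reports $r$, his expected loss from misreporting in the $n$-th term, before weighting, is

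$$D_n(r,\nu):=L_{r_n}(\nu)-L_{\nu_n}(\nu).$$

**Lemma 1.** *Suppose that (2) holds for all $t\in(0,1)$. For all $n\geq2$ and $r,\nu\in[0,1]$:*

*(i) $D_n(r,\nu)\ge0$, with strict inequality if $r_n\ne\nu_n$;*

*(ii) $D_n(r,\nu)\le L_r(\nu)-K(\nu)$ if $r\in(0,1)$.*

By (i), no term rewards a false report and some term punishes it, so the rule is proper. Now read (ii) with $r$ as the prior and $\nu$ as a random posterior. The left side averages to the benefit of information in the $n$-th term, and the right side averages to its cost. Since the weights add up to $1/2$, the subject recovers at most half of what he spends on attention. □

### 3.3. Entropic attention costs

Let $K(\mu)=-\kappa\big(\mu\log\mu+(1-\mu)\log(1-\mu)\big)$ with $\kappa>0$. The tangents are $L_t(\nu)=-\kappa\big(\nu\log t+(1-\nu)\log(1-t)\big)$, and (3) becomes

$$S_r(\omega_0)=\kappa\sum_{n\ge2}2^{-n}\log r_n,\qquad S_r(\omega_1)=\kappa\sum_{n\ge2}2^{-n}\log(1-r_n).$$

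Thus a weighted sum of clipped logarithmic scores is robust. A subject who assigns probability zero to the realized state is charged the finite amount $\kappa\sum_{n\ge2}2^{-n}\log n$.

## 4. Discussion

**Other related literature.** The derivation of (1), which we repeat for completeness, and the idea of scaling down the tangents of $K$ are due to Tsakas (2018), who points to a similar characterization of costs by Zhong (2017). Scoring by tangents goes back to McCarthy (1956) and Savage (1971). Inequality (A.1) below is the familiar fact that a proper score improves as the report moves toward the belief (see Nau, 1985; Schervish, 1989).

Clipping the logarithmic score is common numerical practice. Each term of (3) is also an instance of the Bayes-act construction, in which the subject is paid as if he had chosen optimally from a menu (Grünwald and Dawid, 2004; Brehmer and Gneiting, 2018). Mixing weakly proper rules to obtain strict incentives is likewise classical (Becker, DeGroot and Marschak, 1964; Schervish, 1989). Our contribution is to combine these devices, through Lemma 1, into a direct proof of robustness.

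**What else the proof yields.** The payments in (3) lie in $[-3K(1/2),0]$, and $B_\phi(\pi)\le C(\pi)/2$ for every $\pi$. Like the original, the proof produces a whole family of robust rules: the weights $2^{-n}$ can be replaced by any $w_n>0$ with $\sum w_n<1$ and $\sum nw_n<\infty$.

**Multinomial beliefs.** Lemma 1 uses the order of the unit interval. Tsakas (2018, Section 7) notes that his argument does not readily extend to larger state spaces either. In fact, no argument can do so under these axioms alone. Read the definitions above with beliefs and reports ranging over $\Delta(\Omega)$.

**Proposition 1.** *If $\Omega$ has three states, there is a cost function satisfying $(C_1)$–$(C_3)$ for which no real-valued scoring rule is robust.*

In our example $K$ jumps at the boundary, which Theorem 1 permits. We make no claim about three states with continuous $K$. The proposition plays no part in the proof of Theorem 1.

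## A. Proofs of Section 3

### A.1. Intermediate result

**Proof of Lemma 1.** For distinct $s,t\in(0,1)$, the affine function $L_s-L_t$ is negative at $s$ and positive at $t$, by (2). It therefore remains positive beyond $t$:

$$L_s(\nu)>L_t(\nu)\qquad\text{if } s<t\le\nu\ \text{ or }\ s>t\ge\nu.\tag{A.1}$$

If $r_n=\nu_n$, then $D_n(r,\nu)=0$ and both claims hold, the second by (2). If $r_n<\nu_n$, then $r$ was not clipped downward and $\nu$ was not clipped upward, so $r\le r_n<\nu_n\le\nu$. Likewise, if $r_n>\nu_n$, then $r\ge r_n>\nu_n\ge\nu$. In either case, (A.1) and (2) give

$$L_r(\nu)\ \ge\ L_{r_n}(\nu)\ >\ L_{\nu_n}(\nu)\ \ge\ K(\nu),$$

where the first inequality is omitted if $r\in\{0,1\}$. The middle inequality is (i), and the outer two give (ii). □

### A.2. Proof of Theorem 1: Existence

STEP 1 (Tangents): Let $\sigma(\mu)\in\Pi(\mu)$ put probability $\mu$ on the posterior $1$ and probability $1-\mu$ on the posterior $0$, and set $K(\mu):=C(\sigma(\mu))\ge0$. Every $\pi\in\Pi(\mu)$ satisfies $\mathbb E_\pi(\sigma)=\sigma(\mu)$, so $(C_3)$ gives (1). Applying (1) and $(C_2)$ to two-point distributions shows that $K$ is strictly concave. Hence $K$ has a supporting line $L_t$ at each $t\in(0,1)$, which by strict concavity meets $K$ only at $t$. This is (2).

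STEP 2 (Finite payments): Let $t\in[1/n,1-1/n]$. Since $L_t\ge K\ge0$ and

$$tL_t(1)+(1-t)L_t(0)=K(t),$$

both $L_t(0)$ and $L_t(1)$ are at most $nK(t)$, so $L_t\le nK(t)$ on $[0,1]$. The case $n=2$ gives $K\le L_{1/2}\le2K(1/2)$. Therefore $0\le L_{r_n}\le2nK(1/2)$ for every report $r$, and the series in (3) converge to numbers in $[-3K(1/2),0]$.

STEP 3 (Properness): By (3), for all $r,\nu\in[0,1]$,

$$\phi(\nu)-\mathbb E_\nu(S_r)=\sum_{n\ge2}2^{-n}D_n(r,\nu).\tag{A.2}$$

If $r\ne\nu$, then $r_n\ne\nu_n$ for large $n$, so the sum is positive by Lemma 1(i). Thus $S$ is proper. In particular, $\phi$ is a bounded maximum of affine functions, so $\langle\phi,\pi\rangle$ is well defined.

STEP 4 (Robustness): Let $\pi\in\hat\Pi(\mu)$, so that $\mu\in(0,1)$. By (A.2) and Lemma 1(ii),

$$\phi(\nu)-\mathbb E_\nu(S_\mu)\le\tfrac12\big(L_\mu(\nu)-K(\nu)\big)\qquad\text{for all }\nu\in[0,1].$$

Take expectations over $\nu$ under $\pi$. The affine functions $\mathbb E_\nu(S_\mu)$ and $L_\mu(\nu)$ average to their values at $\mu$, namely $\phi(\mu)$ and $K(\mu)$. Hence, by (1),

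$$B_\phi(\pi)\le\tfrac12\big(K(\mu)-\langle K,\pi\rangle\big)=\tfrac12C(\pi).$$

By $(C_2)$ and $(C_1)$, we conclude that $V_\phi(\pi)\le-\tfrac12C(\pi)<0=V_\phi(\hat\mu)$. □

## B. Proofs of Section 4

### B.1. Proof of Proposition 1: Three states

STEP 1 (The cost): On the triangle $\Delta(\Omega)$, let $G(x):=(x_1x_2x_3)^{1/3}$. Set $K(x):=1+G(x)$ in the interior and $K(x):=1-\sum_i x_i^2$ on the boundary, and define $C$ by (1). Then $(C_1)$ is immediate, and $(C_3)$ follows from iterated expectations.

For $(C_2)$, let $\pi\in\hat\Pi(\mu)$. If $\mu$ lies on an edge, then $\pi$ is concentrated on that edge, and $C(\pi)=\sum_i\operatorname{Var}_\pi(x_i)>0$. If $\mu$ is interior, the inequality of arithmetic and geometric means gives

$$K(x)\le1+G(x)\le1+\frac{G(\mu)}3\sum_i\frac{x_i}{\mu_i},$$

with the second inequality strict for $x\ne\mu$. Taking expectations yields $\langle K,\pi\rangle<K(\mu)$, i.e., $C(\pi)>0$.

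STEP 2 (A profitable strategy): Let $S$ be any real-valued proper rule, so that $\phi$ is convex. Let $x,y$ be two vertices, $z$ their midpoint, and $c$ the center of the triangle. For $t\in(0,1)$ and any belief $p$, write $p^t:=(1-t)p+tc$, which is interior. Let $\pi_t\in\hat\Pi(z^t)$ put probability $1/2$ on each of $x^t$ and $y^t$. As $t\downarrow0$,

$$C(\pi_t)=G(z^t)-\tfrac12G(x^t)-\tfrac12G(y^t)\to0.$$

On the other hand, properness and convexity give

$$B_\phi(\pi_t)\ge\tfrac12\mathbb E_{x^t}(S_x)+\tfrac12\mathbb E_{y^t}(S_y)-(1-t)\phi(z)-t\phi(c).$$

The right side tends to $\tfrac12\phi(x)+\tfrac12\phi(y)-\phi(z)$, which is positive because $\phi(x)>\mathbb E_x(S_z)$ and $\phi(y)>\mathbb E_y(S_z)$. Hence $V_\phi(\pi_t)>0$ for small $t$, while learning nothing has value $0$. So $S$ is not robust. □

## References

BECKER, G., DEGROOT, M. & MARSCHAK, J. (1964). Measuring utility by a single-response sequential method. *Behavioral Science* 9, 226–232.

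BREHMER, J. & GNEITING, T. (2018). Properization: constructing proper scoring rules via Bayes acts. arXiv:1806.07144.

GRÜNWALD, P. & DAWID, A.P. (2004). Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics* 32, 1367–1433.

MCCARTHY, J. (1956). Measures of the value of information. *Proceedings of the National Academy of Sciences* 42, 654–655.

NAU, R. (1985). Should scoring rules be "effective"? *Management Science* 31, 527–535.

SAVAGE, L. (1971). Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association* 66, 783–801.

SCHERVISH, M. (1989). A general method for comparing probability assessors. *Annals of Statistics* 17, 1856–1879.

TSAKAS, E. (2018). Robust scoring rules. *GSBE Research Memorandum* RM/18/023, Maastricht University.

TSAKAS, E. (2020). Robust scoring rules. *Theoretical Economics* 15, 955–987.

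ZHONG, W. (2017). Optimal dynamic information acquisition. *Working Paper*.
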